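# Approximation of average cost Markov decision processes with error bounds independent of the horizon and the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov decision process whose transitions have a density $q$ with respect to a probability measure $\mu$ can be approximated by replacing $\mu$ with a finitely supported measure, such as an empirical distribution. The known error bounds grow with the horizon or, for the average cost, with an ergodicity constant. We prove that neither is needed when $\log q$ is Lipschitz continuous on a compact state space. One finite model then approximates the optimal cost and yields nearly optimal policies, with one explicit error bound, for all horizons, all discount factors and the average cost, multichain models included. We determine the minimax error of deterministic $n$-state approximations up to absolute constants, and we show that the empirical scheme can fail to converge when only $q$ is Lipschitz continuous. As applications, the Mertens–Neyman theorem is extended to a class of stochastic games with Borel state space, and average cost problems with Gaussian noise of size $\sigma$ are solved with a number of states polynomial in $1/\sigma$, although their mixing time can be exponential in $1/\sigma^2$.

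**Keywords:** Markov decision processes; long-run average cost; multichain models; empirical distributions; relative perturbation bounds; uniform value

**AMS Subject Classification:** 90C40; 91A15; 65Y20

## 1. Introduction

We study how many states a finite model must have in order to approximate a Markov decision process (MDP) with a continuum of states over an arbitrarily long time.

Our starting point is the method of Dufour and Prieto-Rumeau [4]. They write the transition kernel as $q(y|x,a)\mu(dy)$, with $q$ Lipschitz continuous, substitute an empirical distribution $\mu_n$ for $\mu$, and normalize. The error in the optimal average cost is bounded in terms of the Wasserstein distance $W_1(\mu,\mu_n)$, with a constant that grows linearly with the norm of the relative value function. To obtain a policy, they also assume uniform geometric ergodicity.

A constant of this kind appears in all the error bounds that we know. For discounted and finite horizon problems it is a power of the horizon [1,3,13], and Chow and Tsitsiklis [3] showed that this cannot be avoided for Lipschitz densities. For the average cost it comes from a minorization or contraction hypothesis [8,14]. The proofs estimate the error made in one transition and add it up over the time that the system needs to forget its past. They give nothing for multichain models, which never forget, and very little for metastable ones. For example, a system with two stable equilibria and Gaussian noise of size $\sigma$ remembers its initial state for a time $e^{C/\sigma^2}$, and the bounds then ask for exponentially many states.

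We show that the errors do not add up when the Lipschitz condition is placed on $\log q$. Suppose that $\log q$ and the cost $c\in[0,1]$ are $L$-Lipschitz, and that the state space is covered by $N$ sets of diameter at most $1/L$. Let $\nu$ be a finitely supported measure obtained from $\mu$ by moving mass a distance at most $r$ and reweighting it by factors in $[e^{-\eta},e^{\eta}]$. Restrict the actions to a $\mathfrak d$-net. Then replacing $\mu$ with $\nu$ changes the optimal cost per stage by at most

$$35N(3Lr+L\mathfrak d+2\eta).\tag{1.1}$$

The number $N$ stays fixed as the approximation is refined. Our contributions are the following.

- The bound (1.1) holds for every horizon, every discount factor and the average cost, with no recurrence hypothesis (Theorems 4.4 and 5.1). For $\nu=\mu_n$ it gives a concentration inequality with explicit constants (Theorem 5.2).
- Every stationary average optimal policy of the finite model yields a nearly optimal stationary policy of the original model. It need not be canonical, so the second linear program of [4] is not required.
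- The bound is optimal. In dimension $d$, the minimax error of deterministic methods that inspect $n$ states is of exact order $\min\{1,N(N/n)^{1/d}\}$. Randomization does not improve the exponent $1/d$ (Theorem 6.2), in contrast with the rate $n^{-1/2}$ available for a fixed discount factor [13].
- Zero-sum stochastic games with Borel state space and finite action sets have a uniform value whenever their transition laws form a totally bounded set for the relative error (Theorem 7.1).
- In fixed dimension, dissipative systems on $\mathbb R^d$ with Gaussian noise and unbounded cost are approximated within $\varepsilon$ by models of size polynomial in $1/\sigma$ and $1/\varepsilon$ (Theorem 8.1).

The closest earlier results concern finite models. O'Cinneide [10] proved that relative errors of size $\delta$ in a transition matrix with $S$ states change its invariant distribution by $O(S\delta)$, whatever the mixing time; see also [17]. Solan [16] proved a bound of the same order for the values of finite MDPs and stochastic games, uniformly in the discount factor. Horizon-free bounds in reinforcement learning likewise depend on the number of states [20]. Such results do not control a discretization, since a grid of mesh $r$ has $S\asymp r^{-d}$ and $\delta\asymp Lr$, so that $S\delta$ does not tend to zero.

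Our main step is to replace $S$ with $N$ (Theorem 4.3). We compose the value function with a concave function having only $N$ kinks, and show that the gain in Jensen's inequality pays for the perturbation. Concave changes of the unknown are a familiar device in comparison principles, and the gain at a kink is the discrete local time of Tanaka's formula. The new point is that one kink serves all the states and actions of a cell of diameter $1/L$.

Our hypotheses do not contain those of [4]. The general theory is for compact spaces and bounded costs, and it excludes densities that vanish along a moving boundary, as in the inventory model of [4]. Proposition 6.3 shows that for such densities the empirical scheme may fail to converge in the absence of ergodicity.

Sections 2 and 3 introduce the control model and its approximations. The main theorems are proved in Sections 4 and 5, and the lower bounds in Section 6. Sections 7 and 8 contain the applications.

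**Notation.** We write $P(v)=\int v\,dP$ and $s^\pm=\max\{\pm s,0\}$, and $\|\cdot\|$ is the supremum norm. For probability measures $P,P'$ and $\delta\ge0$,

$$P\sim_\delta P'\quad\text{means}\quad e^{-\delta}P(B)\le P'(B)\le e^{\delta}P(B)\ \text{ for all Borel sets }B.$$

The least such $\delta$ is Thompson's distance [18]. It satisfies the triangle inequality, and it does not increase when the same stochastic kernel is applied to both measures.

## 2. The control model

A control model is a tuple $\mathcal M=(X,A,\{A(x)\},Q,c)$ with the following elements.

- The state and action spaces $X$ and $A$ are Borel spaces. The sets $A(x)$ are non-empty and compact, and $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel.
- $Q$ is a stochastic kernel on $X$ given $\mathbb K$, and $c:\mathbb K\to[0,1]$ is Borel.
- The functions $c(x,a)$ and $Qv(x,a)=\int v(y)Q(dy|x,a)$ are continuous in $a$, for every bounded Borel $v$.

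For $\vartheta\ge0$ put

$$T_\vartheta v(x)=\min_{a\in A(x)}\{\vartheta c(x,a)+Qv(x,a)\}.$$

This function is Borel and the minimum is attained by a Borel selector ([7], Proposition D.5). The operator $T_\vartheta$ is monotone and commutes with the addition of constants.

Policies $\pi$ may be randomized and history dependent. An *evaluation* is a non-increasing sequence $\theta=(\theta_t)_{t\ge0}$ of non-negative numbers with sum one. We define

$$V_\theta(x,\pi)=E^{\pi,x}\sum_{t\ge0}\theta_tc(x_t,a_t),\qquad J(x,\pi)=\limsup_{H\to\infty}\frac1HE^{\pi,x}\sum_{t<H}c(x_t,a_t),$$

and denote their infima over $\pi$ by $V^*_\theta(x)$ and $J^*(x)$. The evaluations $\theta_t=(1-\alpha)\alpha^t$ and $\theta_t=H^{-1}\mathbf 1_{\{t<H\}}$ give the normalized discounted and finite horizon problems.

Let $u_t(x)=\inf_\pi E^{\pi,x}\sum_{k\ge0}\theta_{t+k}c(x_k,a_k)$. Then $u_0=V_\theta^*$ and

$$u_t=T_{\theta_t}u_{t+1},\qquad 0\le u_t-u_{t+1}\le\theta_t,\qquad \|u_t\|\to0.\tag{2.1}$$

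The first relation is the dynamic programming equation. The second holds because the numbers $\theta_{t+k}-\theta_{t+k+1}$ are non-negative and add up to $\theta_t$. It follows that

$$V_\theta^*=\lim_{t\to\infty}T_{\theta_0}\cdots T_{\theta_{t-1}}v_t\quad\text{whenever }\|v_t\|\to0.\tag{2.2}$$

A deterministic Markov policy $(f_t)$ is *$\theta$-greedy* if each $f_t$ attains the minimum in $T_{\theta_t}u_{t+1}$. In the discounted case, every deterministic stationary policy that is optimal from all states is greedy.

We now state the hypotheses on the model to be approximated. We write $\rho_X,\rho_A$ for the metrics, $\rho$ for their maximum on $X\times A$, and we fix $L>0$.

**Assumption A.**

(A1) $X$ and $A$ are compact, and the Hausdorff distance between $A(x)$ and $A(x')$ is at most $\rho_X(x,x')$.

(A2) The cost $c$ is $L$-Lipschitz on $\mathbb K$.

(A3) If $s=\rho((x,a),(x',a'))\le1/L$, then $Q(\cdot|x,a)\sim_{Ls}Q(\cdot|x',a')$.

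**Assumption B.** We have $Q(dy|x,a)=q(y|x,a)\mu(dy)$, where the probability measure $\mu$ has full support and

$$q(y|x,a)\le e^{L\rho_X(y,y')}q(y'|x,a)\quad\text{whenever }\rho_X(y,y')\le1/L.$$

Under Assumption A, $N$ denotes the least size of a partition of $X$ into Borel sets of diameter at most $1/L$.

*Remark 2.1.* Any Lipschitz multifunction $x\mapsto A(x)$ satisfies the inequality in (A1) after $\rho_X$ is rescaled. The inequalities in (A3) and B hold when $\log q$ is $L$-Lipschitz. Being local, they also allow $q$ to vanish on separated components, as in systems with discrete modes. Every finite MDP with costs in $[0,1]$ is an example, so any multichain or periodic structure can occur. If $X$ is connected, Assumption B does imply a minorization, but its constant can be exponentially small in $L$. By comparison, $N\le\lceil L\rceil^d$ on $[0,1]^d$ with the maximum norm.

**Definition 2.2.** A partition of the state space of a control model into non-empty Borel sets $X_1,\dots,X_N$ is a *Harnack partition of width $\lambda$* if, whenever $x,x'\in X_i$ and $a\in A(x)$, there is $a'\in A(x')$ with $Q(\cdot|x',a')\sim_\lambda Q(\cdot|x,a)$.

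By (A1) and (A3), the partition that defines $N$ is a Harnack partition of width one.

## 3. The approximating control models

Let $\Gamma\subseteq X$ be finite. A *link of range $r$* is a stochastic kernel $\Lambda$ on $\Gamma$ given $X$ such that $\Lambda(z|x)>0$ implies $\rho_X(x,z)\le r$. We write

$$\mu\Lambda(z)=\int\Lambda(z|y)\mu(dy),\qquad Q\Lambda(z|x,a)=\int\Lambda(z|y)Q(dy|x,a).$$

For $z\in\Gamma$, let $A_{\mathfrak d}(z)$ be a finite subset of $A(z)$ that comes within distance $\mathfrak d$ of every point of $A(z)$.

**Definition 3.1.** A finite model $\hat{\mathcal M}=(\Gamma,A,\{A_{\mathfrak d}(z)\},\hat Q,c)$ is a *$\delta$-approximation* of $\mathcal M$ if there are a link $\Lambda$ of range $r$ and a number $\kappa\ge0$ such that $L(r+\mathfrak d)+\kappa\le\delta$ and

$$\hat Q(\cdot|z,b)\sim_\kappa Q\Lambda(\cdot|z,b)\quad\text{for all }z\in\Gamma,\ b\in A_{\mathfrak d}(z).$$

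We denote its Bellman operators and optimal costs by $\hat T_\vartheta$, $\hat V_\theta$ and $\hat J$.

State aggregation is the case $\hat Q=Q\Lambda$, and it needs only Assumption A. The scheme of [4] avoids the computation of integrals. Given a probability measure $\nu$ with support $\Gamma$, it uses the kernel

$$Q_\nu(z'|z,b)=\frac{q(z'|z,b)\nu(z')}{\sum_{y\in\Gamma}q(y|z,b)\nu(y)},$$

defined arbitrarily when the denominator vanishes. We call this model $\mathcal M_{\nu,\mathfrak d}$.

**Proposition 3.2.** *Suppose that Assumptions A and B hold, and that $\nu\sim_\eta\mu\Lambda$ for a link $\Lambda$ of range $r\le1/L$. Then $\mathcal M_{\nu,\mathfrak d}$ is a $\delta$-approximation of $\mathcal M$ with $\delta=3Lr+L\mathfrak d+2\eta$.*

*Proof.* We have $Q\Lambda(z'|z,b)=\int q(y|z,b)\Lambda(z'|y)\mu(dy)$, and only points with $\rho_X(y,z')\le r$ contribute. This number is therefore within a factor $e^{Lr+\eta}$ of $q(z'|z,b)\nu(z')$. Summing over $z'$ shows that the denominator of $Q_\nu$ is within the same factor of one. We may thus take $\kappa=2(Lr+\eta)$. □

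If $\mu$ and $\nu$ can be coupled with displacement at most $r$, we can take $\eta=0$. Indeed, the disintegration of the coupling is a link, once it is redefined as a nearest point map on a $\mu$-null set. The least such $r$ is the Wasserstein distance $W_\infty(\mu,\nu)$.

Policies are carried back to $\mathcal M$ by the link. For each of the finitely many actions $b$ of $\hat{\mathcal M}$, let $\operatorname{pr}(x,b)$ be a Borel selection of a point of $A(x)$ nearest to $b$.

**Definition 3.3.** Let $f=(f_t)$ be a deterministic Markov policy of $\hat{\mathcal M}$. At time $t$, the policy $\tilde f$ of $\mathcal M$ draws $z_t$ from $\Lambda(\cdot|x_t)$ and uses the action $\operatorname{pr}(x_t,f_t(z_t))$.

The policy $\tilde f$ is stationary when $f$ is, and deterministic when $\Lambda$ is.

## 4. Approximation of the discounted and finite horizon costs

In the next two lemmas, $N\ge1$ is an integer and

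$$0\le\delta<\frac1{35N},\qquad\lambda=1+2\delta,\qquad\tau=17\delta.$$

Then $\tau N<1$. Since $e^{2+4/35}<8.3$, we also have

$$2e^{2\lambda}\sinh\delta\le\tau.\tag{4.1}$$

Given real numbers $m_1,\dots,m_N$, define

$$\psi(s)=s-\tau\sum_{i=1}^N(s-m_i)^+.\tag{4.2}$$

This function is concave and its slopes lie in $[1-\tau N,1]$.

**Lemma 4.1.** *Let $P$ be a probability measure, $v$ a bounded Borel function and $\epsilon\ge0$. Suppose that some $m\in\{m_1,\dots,m_N\}$ satisfies*

$$P(v)\le m+\epsilon\qquad\text{and}\qquad\sup\{P'(v):P'\sim_\lambda P\}\ge m-\epsilon.$$

*Then every $\tilde P\sim_\delta P$ satisfies $\tilde P(\psi\circ v)\le\psi(P(v))+\tau\epsilon$.*

*Proof.* Put

$$s=P(v),\qquad D=P((v-s)^+)=P((v-s)^-),\qquad G=P((v-m)^+)-(s-m)^+\ge0.$$

Applying Jensen's inequality to the other $N-1$ terms of the sum in (4.2) gives

$$P(\psi\circ v)\le\psi(s)-\tau G.\tag{4.3}$$

The positive and negative parts of $\psi\circ v-\psi(s)$ are bounded by $(v-s)^+$ and $(v-s)^-$, respectively. Since $\tilde P-P$ has total mass zero,

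$$\tilde P(\psi\circ v)-P(\psi\circ v)\le(e^\delta-1)D+(1-e^{-\delta})D=2D\sinh\delta.\tag{4.4}$$

We claim that $D\le e^{2\lambda}(G+\epsilon)$. If $s\ge m$, then

$$D\le P((v-m)^+)=G+s-m\le G+\epsilon.$$

If $s<m$, then $G=P((v-m)^+)$ and $D\le P((v-m)^-)$. Hence every $P'\sim_\lambda P$ satisfies

$$P'(v)-m=P'((v-m)^+)-P'((v-m)^-)\le e^\lambda G-e^{-\lambda}D.$$

The supremum of the left-hand side is at least $-\epsilon$, which proves the claim.

By (4.1), the right-hand side of (4.4) is at most $\tau(G+\epsilon)$. Adding (4.3) completes the proof. □

Now consider a control model with a Harnack partition $X_1,\dots,X_N$ of width $\lambda$. For a bounded Borel function $v$, let $\psi_v$ be the function (4.2) with $m_i=\sup_{X_i}v$, and put $\Psi v=\psi_v\circ v$. The function $\psi_v$ is increasing, lies below the identity, and equals the identity up to $\inf v$. Therefore

$$\inf v\le\Psi v\le v.\tag{4.5}$$

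**Lemma 4.2.** *In such a model, let $u=T_\vartheta v$ and suppose that $0\le u-v\le\vartheta$. Given $(x,a)\in\mathbb K$, put*

$$\Delta=\vartheta c(x,a)+Qv(x,a)-u(x)\ge0.$$

*If $\tilde c\le c(x,a)+\delta$ and $\tilde P\sim_\delta Q(\cdot|x,a)$, then*

$$\vartheta\tilde c+\tilde P(\Psi v)\le\Psi u(x)+35N\delta\vartheta+2\Delta.$$

*Proof.* Let $x\in X_i$, $m=\sup_{X_i}v$, $P=Q(\cdot|x,a)$ and $s=P(v)$. Then

$$s\le u(x)+\Delta\le m+\vartheta+\Delta.$$

Each $x'\in X_i$ has an action whose transition law $P'$ satisfies $P'\sim_\lambda P$, and so $v(x')\le u(x')\le\vartheta+P'(v)$. Taking the supremum over $x'$, we see that Lemma 4.1 applies with $\epsilon=\vartheta+\Delta$. It gives

$$\tilde P(\Psi v)\le\psi_v(s)+\tau(\vartheta+\Delta).$$

Since $u\ge v$, we have $\psi_u\ge\psi_v$. The bounds on the slopes of $\psi_v$ then yield

$$\Psi u(x)\ge\psi_v\big(s+\vartheta c(x,a)-\Delta\big)\ge\psi_v(s)+(1-\tau N)\vartheta c(x,a)-\Delta.$$

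Combining the last two displays,

$$\vartheta\tilde c+\tilde P(\Psi v)\le\Psi u(x)+(\delta+\tau N+\tau)\vartheta+(1+\tau)\Delta.$$

Finally, $\delta+\tau N+\tau\le35N\delta$ and $\tau\le1$. □

The oscillation of $v$ does not appear in this inequality. This is what removes the horizon and the mixing time from our bounds.

Let $\mathcal M_1,\mathcal M_2$ be control models on the same state space. Two actions $a_1\in A_1(x)$ and $a_2\in A_2(x)$ are *matched* if

$$|c_1(x,a_1)-c_2(x,a_2)|\le\delta\qquad\text{and}\qquad Q_1(\cdot|x,a_1)\sim_\delta Q_2(\cdot|x,a_2).$$

The models are *$\delta$-close* if, in every state, each action of either model is matched with an action of the other. In that case, a Harnack partition of width one for either model has width $1+2\delta$ for both, by the triangle inequality.

**Theorem 4.3.** *Let $\delta\ge0$. If $\mathcal M_1$ and $\mathcal M_2$ are $\delta$-close and one of them has a Harnack partition of width one into $N$ sets, then*

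$$\|V^*_{1,\theta}-V^*_{2,\theta}\|\le35N\delta\quad\text{for every evaluation }\theta.$$

*Proof.* The values lie in $[0,1]$, so we may assume $35N\delta<1$. Both models have a Harnack partition of width $\lambda$. Let $(u_t)$ be the sequence (2.1) for $\mathcal M_1$. In each state, apply Lemma 4.2 to a minimizing action of $\mathcal M_1$, for which $\Delta=0$, and to the cost and transition law of a matched action of $\mathcal M_2$. We obtain

$$T^{(2)}_{\theta_t}\Psi u_{t+1}\le\Psi u_t+35N\delta\theta_t,$$

where $T^{(2)}$ is the Bellman operator of $\mathcal M_2$. By (4.5), $\|\Psi u_t\|\to0$. Iterating and using (2.2) gives

$$V^*_{2,\theta}\le\Psi u_0+35N\delta\le V^*_{1,\theta}+35N\delta.$$

The same argument applies with the two models exchanged. □

A finitely supported transition law is usually singular with respect to $Q$. To use Theorem 4.3, we therefore realize $\mathcal M$ and $\hat{\mathcal M}$ on the common state space

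$$\tilde X=\{(x,z)\in X\times\Gamma:\rho_X(x,z)\le r\}.$$

**Theorem 4.4.** *Suppose that Assumption A holds and let $\hat{\mathcal M}$ be a $\delta$-approximation of $\mathcal M$. Then*

$$|V^*_\theta(x)-\hat V_\theta(z)|\le35N\delta\quad\text{for every evaluation }\theta\text{ and every }(x,z)\in\tilde X.$$

*Proof.* We may assume $35N\delta<1$. Define two models on $\tilde X$. In the state $(x,z)$, the model $\mathcal M_1$ has actions $a\in A(x)$, cost $c(x,a)$ and kernel

$$Q_1(dy,z'|x,z,a)=Q(dy|x,a)\Lambda(z'|y).$$

The model $\mathcal M_2$ has actions $b\in A_{\mathfrak d}(z)$, cost $c(z,b)$ and kernel

$$Q_2(dy,z'|x,z,b)=\frac{\hat Q(z'|z,b)}{Q\Lambda(z'|z,b)}\,Q(dy|z,b)\Lambda(z'|y).$$

Here $0/0=1$, so the fraction lies in $[e^{-\kappa},e^\kappa]$.

The first marginal of $Q_1$ is $Q(\cdot|x,a)$, and the second marginal of $Q_2$ is $\hat Q(\cdot|z,b)$. Thus the Bellman operators of $\mathcal M_1$ act on functions of $x$ as those of $\mathcal M$ do, and the operators of $\mathcal M_2$ act on functions of $z$ as those of $\hat{\mathcal M}$ do. By (2.2), the values of the two models are $V_\theta^*(x)$ and $\hat V_\theta(z)$.

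Let $X_1,\dots,X_N$ be the partition that defines $N$. The sets $\tilde X\cap(X_i\times\Gamma)$ form a Harnack partition of width one for $\mathcal M_1$.

Since $L(r+\mathfrak d)+\kappa\le\delta<1$, (A2) and (A3) show that $a$ and $b$ are matched whenever $\rho_A(a,b)\le r+\mathfrak d$. By (A1), every $a\in A(x)$ has such a partner $b$, and every $b\in A_{\mathfrak d}(z)$ is matched with $\operatorname{pr}(x,b)$. The two models are therefore $\delta$-close, and Theorem 4.3 applies. □

## 5. Approximation of the optimal average cost and of optimal policies

We can now prove our main result.

**Theorem 5.1.** *Suppose that Assumption A holds and let $\hat{\mathcal M}$ be a $\delta$-approximation of $\mathcal M$.*

(i) *For every $(x,z)\in\tilde X$ we have $|J^*(x)-\hat J(z)|\le35N\delta$.*

(ii) *Let $f$ be a deterministic stationary policy of $\hat{\mathcal M}$ that is average optimal from every state. Then $J(x,\tilde f)\le J^*(x)+70N\delta$ for all $x\in X$.*

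(iii) *Let $\theta$ be an evaluation and let $f$ be $\theta$-greedy for $\hat{\mathcal M}$. Then $V_\theta(x,\tilde f)\le V^*_\theta(x)+70N\delta$ for all $x\in X$.*

*Proof.* Assume $35N\delta<1$ and take $\mathcal M_1,\mathcal M_2$ from the preceding proof. Under $\tilde f$, the pair $(x_t,z_t)$ moves according to $Q_1$, with an action that is matched with the action $f_t(z_t)$ of $\mathcal M_2$. We can therefore apply Lemma 4.2 to $\mathcal M_2$ at every step. Let $E_{x,z}$ denote the expectation when the pair starts from $(x,z)\in\tilde X$.

We begin with (iii). Let $(u_t)$ be the sequence (2.1) for $\hat{\mathcal M}$, regarded as functions on $\tilde X$. Lemma 4.2 with $\Delta=0$ gives

$$E_{x,z}\big[\theta_tc(x_t,a_t)+\Psi u_{t+1}(x_{t+1},z_{t+1})\big]\le E_{x,z}\big[\Psi u_t(x_t,z_t)\big]+35N\delta\theta_t.$$

Summing over $t$, and using (4.5) and Theorem 4.4,

$$E_{x,z}\sum_t\theta_tc(x_t,a_t)\le\hat V_\theta(z)+35N\delta\le V_\theta^*(x)+70N\delta.$$

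Averaging over $z$ with respect to $\Lambda(\cdot|x)$ proves (iii).

For (i) and (ii), put $g=\hat J$, so that $0\le g\le1$. There is a function $h$ on $\Gamma$ such that

$$\hat T_1(h+tg)=h+(t+1)g\quad\text{for all }t\ge0.\tag{5.1}$$

To obtain it, take a solution $(g,h)$ of the multichain optimality equations of the finite model ([11], Section 9.1) and add a sufficiently large multiple of $g$ to $h$. By (5.1), the normalized finite horizon values of $\hat{\mathcal M}$ converge to $g$. Theorem 4.4 then yields

$$J^*(x)\ge g(z)-35N\delta\quad\text{for }(x,z)\in\tilde X.\tag{5.2}$$

Let $f$ be as in (ii); such a policy exists in every finite model. Write $c_f$ for its cost vector, $P_f$ for its transition matrix and $P_f^*$ for the Cesàro limit of the powers of $P_f$. Optimality means $P_f^*c_f=g$, which implies $P_fg=P_f^*g=g$. With $v=h+tg$ and $\vartheta=1$, the quantity $\Delta$ of Lemma 4.2 for the action $f(z)$ is therefore

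$$\Delta(z)=c_f(z)+P_fh(z)-h(z)-g(z)\ge0,$$

independently of $t$. Since $P_f^*\Delta=0$, the function $\Delta$ vanishes on the set $\mathcal R$ of recurrent states of $P_f$.

Given the past, the law of $z_{t+1}$ is within a factor $e^\delta$ of $P_f(z_t,\cdot)$. Hence $(z_t)$ never leaves $\mathcal R$ once it has entered. Moreover, from any state it enters $\mathcal R$ within $|\Gamma|$ steps with a probability bounded away from zero. Consequently,

$$C:=E_{x,z}\sum_{t\ge0}\Delta(z_t)<\infty.$$

Fix $H$ and put $W_t=\Psi(h+tg)$. For $0\le t<H$, (5.1) and Lemma 4.2 give

$$E_{x,z}\big[c(x_t,a_t)+W_{H-t-1}(x_{t+1},z_{t+1})\big]\le E_{x,z}\big[W_{H-t}(x_t,z_t)+2\Delta(z_t)\big]+35N\delta.$$

Summing and using (4.5),

$$E_{x,z}\sum_{t<H}c(x_t,a_t)\le H\big(g(z)+35N\delta\big)+2\|h\|+2C.$$

The left-hand side is the cost of an admissible policy of $\mathcal M$. Dividing by $H$ and letting $H\to\infty$ gives $J^*(x)\le g(z)+35N\delta$. Together with (5.2), this proves (i).

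If we first average over $z$ with respect to $\Lambda(\cdot|x)$, the same limit gives

$$J(x,\tilde f)\le\sum_z\Lambda(z|x)g(z)+35N\delta,$$

and (ii) follows from (5.2). □

A policy $f$ as in (ii) is obtained from one finite linear program ([11], Section 9.3). Proposition 3.2 and Theorems 4.4 and 5.1 together prove (1.1).

Now let $\mu_n$ be the empirical distribution of $n$ independent observations with law $\mu$. Given $0<\varepsilon<1$, put

$$\eta=\frac{\varepsilon}{420N},\qquad r=\mathfrak d=\frac\eta L.\tag{5.3}$$

Choose a partition of $X$ into Borel sets $B_j$ of diameter at most $r$ with $p=\min_j\mu(B_j)>0$. Since $\mu$ has full support, the Voronoi cells of a maximal $r/2$-separated set will do.

**Theorem 5.2.** *Suppose that Assumptions A and B hold. For every $n\ge1$ there is an event of probability at least*

$$1-\frac2p\exp\Big\{-\frac{np\eta^2}{8}\Big\}$$

*on which $\mathcal M_{\mu_n,\mathfrak d}$ is a $\delta$-approximation of $\mathcal M$ with $70N\delta=\varepsilon$. On this event, for the average cost and for all evaluations simultaneously, the error in the optimal cost is at most $\varepsilon/2$ and the policies of Theorem 5.1 are $\varepsilon$-optimal. The event does not depend on $q$ or $c$.*

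*Proof.* Consider the event that $e^{-\eta}\mu(B_j)\le\mu_n(B_j)\le e^\eta\mu(B_j)$ for all $j$. There are at most $1/p$ cells, and $e^{-\eta}\le1-\eta/2$ and $e^\eta\ge1+\eta$. The multiplicative Chernoff bounds therefore give the stated probability.

On this event, for $x\in B_j$ let $\Lambda(\cdot|x)$ be $\mu_n$ conditioned on $B_j$. This is a link of range $r$, and $\mu\Lambda(z)=\mu_n(z)\mu(B_j)/\mu_n(B_j)$ for $z\in B_j$. Thus $\mu_n\sim_\eta\mu\Lambda$, and Proposition 3.2 applies with $\delta=6\eta$. □

**Corollary 5.3.** *Suppose in addition that $X$ is a finite union of disjoint closed cubes of dimension $d\ge3$, and that $\mu$ has a Lebesgue density bounded above and away from zero. Take $\mathfrak d=n^{-1/d}$. Almost surely, for all large $n$, the errors in Theorems 4.4 and 5.1 for $\mathcal M_{\mu_n,\mathfrak d}$ are at most $C_\mu NL(\log n/n)^{1/d}$, where $C_\mu$ depends only on $X$ and $\mu$.*

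*Proof.* For such a measure on one cube, $W_\infty(\mu,\mu_n)\le C(\log n/n)^{1/d}$ outside an event of probability $O(n^{-2})$; see [5], Theorem 1.1, which extends [15]. Apply this result and the Borel–Cantelli lemma to the observations in each cube. The resulting couplings give a link of range $O((\log n/n)^{1/d})$. On a cube $B$, the ratio $\mu\Lambda/\mu_n$ equals $\mu(B)/\mu_n(B)$, which is $1+O((\log n/n)^{1/2})$ almost surely. Now use Proposition 3.2. □

## 6. Optimality of the bounds

Let $k,d\ge1$ and $X=\{0,\dots,2k\}\times[0,1]^d$. We use the maximum norm within each cube and put distinct cubes at distance 2. There are two actions, *wait* and *move*, also at distance 2. Let $\mu$ be uniform and $L=1$, so that $N=2k+1$. The cost is 0 on cube $2k$ and 1 elsewhere.

Let $\phi:X\to[0,\infty)$ be 1-Lipschitz on each cube. In the model $\mathcal M^\phi$, the next state is uniformly distributed on a cube that is chosen as follows.

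- Cubes 0 and $2k$ are never left, and *wait* keeps the current cube.
- From a point $x$ of cube $i\in\{1,\dots,2k-1\}$, *move* leads to cube $i+1$ with probability $e^{\phi(x)}/(1+e^{\phi(x)})$, and otherwise to cube $i-1$.

The logarithms of both probabilities are 1-Lipschitz on each cube, so Assumptions A and B hold. Fix $x_0$ in cube $k$. Given $s>0$, call a cube *good* if $\{\phi\ge s\}$ has positive measure in it.

**Lemma 6.1.** *If $\phi=0$, then $J^*(x_0)=1/2$. If any $k$ consecutive cubes include at least $k/2$ good ones, then $J^*(x_0)\le\frac12-\frac12\tanh(sk/4)$.*

*Proof.* For $\phi=0$, the index $i_t$ of the current cube is a martingale under every policy, and the cost is at least $1-i_t/(2k)$. Hence $J^*(x_0)\ge1/2$. Always moving attains this bound.

For the second statement, wait for one step. Afterwards, in a good cube wait until $\phi\ge s$ and then move, and in the other cubes move at once. The successive cubes form a birth and death chain whose upward probabilities satisfy $(1-p_i)/p_i\le1$ everywhere, and $(1-p_i)/p_i\le e^{-s}$ in good cubes.

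Put $\gamma_j=\prod_{i=1}^j(1-p_i)/p_i$. Then $\gamma_{j+k}\le e^{-sk/2}\gamma_j$ for $0\le j<k$. The average cost is the probability of absorption in cube 0, which equals

$$\frac{\sum_{j=k}^{2k-1}\gamma_j}{\sum_{j=0}^{2k-1}\gamma_j}\le\frac1{1+e^{sk/2}}=\frac12-\frac12\tanh\frac{sk}4.\qquad\square$$

An *$n$-state method* selects $n$ states, possibly adaptively, and then outputs an estimate of $J^*(x_0)$. For each selected state $x$, it is given $c(x,a)$ and the whole measure $Q(\cdot|x,a)$ for both actions. Let $e_n^{\rm det}$ be the least worst-case error of a deterministic method, over all models on these spaces that satisfy Assumptions A and B with this $\mu$ and $L=1$. Define $e_n^{\rm ran}$ in the same way, using the expected error of randomized methods.

**Theorem 6.2.** *For all $k,d,n\ge1$,*

$$2^{-11}\min\{1,N(N/n)^{1/d}\}\le e_n^{\rm det}\le35\min\{1,N(N/n)^{1/d}\},$$

*and $e_n^{\rm ran}\ge2^{-11}\min\{1,Nn^{-1/d}\}$.*

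*Proof.* The upper bound is trivial if $n<N$. Otherwise, divide each cube into $\lfloor(n/N)^{1/d}\rfloor^d$ equal subcubes and link each point to the centre of its subcube. The range is at most $(N/n)^{1/d}$. Apply Theorem 5.1(i) with $\hat Q=Q\Lambda$ and $\mathfrak d=0$.

For the lower bounds we use $k\ge N/3$ and $\tanh t\ge\frac34\min\{1,t\}$ for $t\ge0$.

Run a deterministic method on $\mathcal M^0$, and let $\Gamma$ be the set of states that it selects. Put $\phi(x)=\min\{1,\rho_X(x,\Gamma)\}$. The method receives the same answers for $\mathcal M^\phi$, so its output is the same.

Let $s=\min\{1,\frac18(k/n)^{1/d}\}$. Fewer than $k/2$ cubes contain more than $2n/k$ points of $\Gamma$. In each of the other cubes, $\{\phi<s\}$ has volume at most $(2n/k)(2s)^d\le1/2$, so the cube is good. By Lemma 6.1, the error on one of the two models is at least

$$\frac14\tanh\frac{sk}4\ge\frac3{16}\cdot\frac1{288}\min\{1,N(N/n)^{1/d}\}.$$

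For a randomized method, divide $[0,1]^d$ into $m^d$ equal subcubes, where $m=\lceil(2n)^{1/d}\rceil\le4n^{1/d}$. One of them has an interior $U$ such that the method, run on $\mathcal M^0$, selects a point of $\{0,\dots,2k\}\times U$ with probability at most $1/2$. Let $\phi(i,y)$ be the distance from $y$ to $\mathbb R^d\setminus U$. Every cube is good for $s=1/(4m)$.

With the same random seed, the outputs for $\mathcal M^0$ and $\mathcal M^\phi$ agree with probability at least $1/2$. One of the two expected errors is therefore at least

$$\frac18\tanh\frac{sk}4\ge\frac3{32}\cdot\frac1{192}\min\{1,Nn^{-1/d}\}.\qquad\square$$

The next result shows that the logarithm cannot be dropped from our hypotheses, even if we ask only for convergence on a fixed model.

**Proposition 6.3.** *There is a model with compact state space, two actions, and bounded Lipschitz functions $c$ and $q$ with the following property. For every $n\ge3$, with probability at least $1/27$, the optimal average cost of the empirical model is $0$ at a sample point where $J^*=1/2$.*

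*Proof.* Take $k=d=1$ above and change only the action *move*. From $(1,s)$, the next state has Lebesgue density $(s-y)^+$ on each of the intervals 0 and 2, and density $1-s^2$ on interval 1. The index of the interval is a martingale under every policy, so $J^*=1/2$ on interval 1, as in Lemma 6.1.

Order the observations by their second coordinate. With probability $1/27$, the first three lie in the intervals 2, 1 and 0, in this order. Let $z$ be the second of them. In the empirical model, *move* at $z$ leads to interval 2 with positive probability and never to interval 0. The policy that moves at $z$ and waits elsewhere is absorbed in interval 2, and so has average cost zero. □

This model satisfies Assumptions A, B and D of [4]. Thus the hypothesis on the relative value functions in that paper, its Assumption C, cannot simply be deleted.

## 7. Application to zero-sum stochastic games

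Consider a game with Borel state space $X$, finite action sets $A$ and $B$, kernel $Q(\cdot|x,a,b)$ and Borel cost $c(x,a,b)\in[0,1]$. Player 1 minimizes and player 2 maximizes. Both observe the states and the past actions.

A function $v$ is the *uniform value* if the following holds for each $\varepsilon>0$. There are $H_0$ and a strategy of player 1 under which the expected average cost over $H$ stages is at most $v(x)+\varepsilon$, for all $H\ge H_0$, all initial states $x$ and all strategies of player 2. Symmetrically, player 2 can secure $v(x)-\varepsilon$.

Mertens and Neyman [9] proved that finite games have a uniform value, equal to the limit of the normalized discounted values. On a compact state space even this limit can fail to exist [21]. Passing to the limit along games that have a uniform value is an established technique [2,19]. Lemma 4.1 makes it available for discretizations of the state space.

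**Theorem 7.1.** *Suppose that the set $\mathcal P$ of all the laws $Q(\cdot|x,a,b)$ is totally bounded for Thompson's distance. Then the game has a uniform value.*

This covers all finite games, and all games on a compact state space that satisfy (A3). It also covers finite games whose costs and transition probabilities depend measurably on publicly observed i.i.d. shocks with an arbitrary law, provided that the non-zero transition probabilities are bounded away from zero.

*Proof.* Split $\mathcal P$ into non-empty classes $\mathcal P_1,\dots,\mathcal P_N$ of diameter at most one, and fix $0<\delta<1/(35N)$. There is a finite Borel partition $\{X_z\}_{z\in\Gamma}$, with $z\in X_z$, such that

$$Q(\cdot|x,a,b)\sim_\delta Q(\cdot|z,a,b),\qquad|c(x,a,b)-c(z,a,b)|\le\delta$$

for all $x\in X_z$ and all $a,b$. To obtain it, classify $x$ by the integer parts of $c(x,a,b)/\delta$ and by the first element of a finite $\delta/2$-net of $\mathcal P$ that lies within $\delta/2$ of $Q(\cdot|x,a,b)$, for every $(a,b)$. The classes are Borel because the relation $\sim_{\delta/2}$ can be tested on a countable generating algebra.

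Let $\mathcal G$ be the finite game on $\Gamma$ with cost $c$ and transitions $p_{zab}(z')=Q(X_{z'}|z,a,b)$. We define a second finite game $\mathcal G^+$ with the same cost. In the state $z$, player 2 chooses $b$ and also a tuple $\mathbf p=(p_a)_{a\in A}$, where $p_a$ is a vertex of the polytope of probability vectors $p\sim_\delta p_{zab}$. If player 1 has chosen $a$, the next state has law $p_a$.

*Step 1: comparison of the finite games.* Let $v_\alpha$ be the normalized $\alpha$-discounted value of $\mathcal G$, regarded also as a step function on $X$. Define $\psi$ by (4.2) with $m_i=\sup_{P\in\mathcal P_i}P(v_\alpha)\in[0,1]$. Lemma 4.1, applied on $\Gamma$ with $\epsilon=0$, gives

$$p_a(\psi\circ v_\alpha)\le\psi(p_{zab}(v_\alpha)).$$

Also, $s\le\psi(s)+\tau N$ on $[0,1]$. By concavity,

$$(1-\alpha)c(z,a,b)+\alpha p_a(\psi\circ v_\alpha)\le\psi\big((1-\alpha)c(z,a,b)+\alpha p_{zab}(v_\alpha)\big)+(1-\alpha)\tau N.$$

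Average over $a$ with an optimal mixed action of player 1 in Shapley's equation for $\mathcal G$. Since $\psi$ is concave and increasing, the result is at most $\psi(v_\alpha(z))+(1-\alpha)\tau N$, for every $(b,\mathbf p)$. Iterating, the discounted value of $\mathcal G^+$ is at most $\psi\circ v_\alpha+\tau N\le v_\alpha+17N\delta$.

Let $v^\delta$ be the uniform value of $\mathcal G$. By [9] applied to $\mathcal G^+$, player 1 has a strategy $\pi$ that guarantees $v^\delta+17N\delta+\delta$ in $\mathcal G^+$ for all sufficiently long horizons.

*Step 2: transfer to the original game.* For $x\in X_z$, the vector $(Q(X_{z'}|x,a,b))_{z'}$ belongs to the polytope associated with $(z,a,b)$. Take its barycentric coordinates in a fixed triangulation with no new vertices, and form the product over $a$. This gives Borel probabilities $\omega(\mathbf p|x,b)$ such that

$$\sum_{\mathbf p}\omega(\mathbf p|x,b)p_a(z')=Q(X_{z'}|x,a,b)\quad\text{for all }a,z'.$$

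In the original game, let $z_t$ be the label of the cell containing $x_t$. After observing $x_{t+1}$, player 1 privately draws $\mathbf p_t$ with probabilities proportional to $\omega(\mathbf p|x_t,b_t)p_{a_t}(z_{t+1})$. He chooses his actions by applying $\pi$ to the sequence $(z_t,a_t,b_t,\mathbf p_t)$. Integrating out the private draws gives an ordinary behaviour strategy.

Fix a strategy of player 2. By Bayes' formula, the same joint law is obtained by drawing the variables of each stage in the following order:

1. $\mathbf p_t$ from $\omega(\cdot|x_t,b_t)$, independently of $a_t$;
2. $z_{t+1}$ from the component $a_t$ of $\mathbf p_t$;
3. $x_{t+1}$ from $Q(\cdot|x_t,a_t,b_t)$ conditioned on $X_{z_{t+1}}$.

Given the whole past, $a_t$ is independent of $(b_t,\mathbf p_t)$, and its law depends only on the history in $\mathcal G^+$. The independence therefore persists when we condition on that history alone. So $(z_t,a_t,b_t,\mathbf p_t)$ is a play of $\mathcal G^+$ under $\pi$ and some strategy of player 2. The costs in the two games differ by at most $\delta$. Hence player 1 guarantees $v^\delta+19N\delta$ in the original game.

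*Step 3: passage to the limit.* Exchanging the players and replacing $c$ with $1-c$ shows that player 2 guarantees $v^\delta-19N\delta$. Playing these strategies against each other, for two parameters $\delta$ and $\delta'$, gives $\|v^\delta-v^{\delta'}\|\le19N(\delta+\delta')$. Since $N$ does not depend on $\delta$, the functions $v^\delta$ converge uniformly as $\delta\to0$. Their limit is the uniform value. □

## 8. Application to systems with small Gaussian noise

We finish with a model whose state space and cost are unbounded. Let $X=\mathbb R^d$ with the maximum norm $|\cdot|$, let $A(x)=[0,1]^l$, and consider

$$x_{t+1}=F(x_t,a_t)+\sigma\xi_t,\qquad0<\sigma\le1,$$

where the $\xi_t$ are independent standard Gaussian vectors. We make two assumptions.

- $F$ is Lipschitz and $|F(x,a)|\le\gamma|x|+b_0$ for some $\gamma<1$.
- We have $0\le c(x,a)\le V(x):=1+|x|^2$, and the Lipschitz constant of $c$ on $\{|x|\le R\}$ is $O(1+R)$.

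The constants $C$ and $C_0$ below depend only on $d$, $l$ and the constants in these two assumptions.

Such a system can mix very slowly. Take $d=1$, $F(x,a)=\max\{-1,\min\{1,2x\}\}$ and $c=(1+F)/2$. By symmetry, the average cost is $1/2$. On $[1/2,\infty)$ the cost equals 1, and this set is left with probability at most $e^{-1/(8\sigma^2)}$ per step. Starting from $x=1$, the expected total cost over $H=\lfloor e^{1/(8\sigma^2)}/4\rfloor$ stages therefore exceeds $H/2$ by at least $H/4$. So the relative value function is exponentially large in $1/\sigma^2$.

For $0<\varepsilon\le1/2$, put $R=C_0(1+\sigma\sqrt{\log(1/\varepsilon)})$ and $X_R=[-R,R]^d$. Given a finite set $\Gamma\subset X_R$, consider the model with cost $c$, a grid of actions, and transition probabilities

$$\hat Q(z'|z,a)\ \propto\ \exp\{-\|z'-F(z,a)\|_2^2/(2\sigma^2)\},\qquad z,z'\in\Gamma.$$

**Theorem 8.1.** *The optimal average cost of the system is a constant $g^*$. For a suitable $C_0$, there are a regular grid $\Gamma\subset X_R$ with*

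$$|\Gamma|\le C\sigma^{-2d(d+1)}\varepsilon^{-d}\log^{d(d+2)}(1/\varepsilon)$$

*and a grid of actions of size polynomial in $1/\sigma$ and $1/\varepsilon$ such that*

$$\|\hat J-g^*\|\le2\varepsilon\qquad\text{and}\qquad J(x,\tilde f)\le g^*+3\varepsilon\quad\text{for all }x\in\mathbb R^d.$$

*Here $f$ is any policy as in Theorem 5.1(ii), and $\tilde f$ uses a fixed action outside $X_R$. The same bounds hold with probability at least $1-\zeta$ when $\Gamma$ is a uniform sample from $X_R$ of size polynomial in $1/\sigma$, $1/\varepsilon$ and $\log(1/\zeta)$.*

*Proof. Step 1: a crude ergodicity estimate.* We follow the argument of Hairer and Mattingly [6]. There are $\gamma_1\in(0,1)$ and $b_1\ge1$, independent of $\sigma$, such that $QV\le\gamma_1V+b_1$. Put $S_0=4b_1/(1-\gamma_1)$. On $\{V\le S_0\}$, every transition law dominates $\chi=e^{-C/\sigma^2}$ times the uniform distribution on $[0,1]^d$.

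Let $\beta=\chi/(2b_1)$, $w=1+\beta V$ and $\chi_1=\chi(1-\gamma_1)/4$. We claim that

$$\int w(y)\,|Q(dy|x,a)-Q(dy|x',a')|\le(1-\chi_1)(w(x)+w(x')).\tag{8.1}$$

Write $S=V(x)+V(x')$. If $S\ge S_0$, the integral is at most $2+\beta S(1+\gamma_1)/2$, and $\beta S\ge2\chi$. If $S<S_0$, the minorization bounds it by $2-\chi+\gamma_1\beta S$. In both cases it is at most $(1-\chi_1)(2+\beta S)$.

Consider the seminorm

$$[h]=\sup_{x,x'}\frac{|h(x)-h(x')|}{w(x)+w(x')}=\min_{s\in\mathbb R}\sup_x\frac{|h(x)-s|}{w(x)};$$

the equality is proved in [6]. By (8.1), the Bellman operator and the operator of each randomized stationary policy are contractions for this seminorm, with modulus $1-\chi_1$. Each maps 0 to a function of seminorm at most $1/\beta$. Hence the average cost optimality equation and the Poisson equation of each such policy have solutions $(g,h)$ with $g$ constant and

$$|h|\le w/(\beta\chi_1)\le e^{C/\sigma^2}V.$$

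The drift inequality keeps $E^{\pi,x}V(x_t)$ bounded under every policy, so $g$ is the corresponding average cost.

*Step 2: truncation.* For $x\in X_R$, let $Q^R(\cdot|x,a)$ be $Q(\cdot|x,a)$ conditioned on $X_R$. If $R\ge2b_0/(1-\gamma)$, then $|F(x,a)|\le(1+\gamma)R/2$ on $X_R$. The probability of leaving $X_R$ in one step is then at most $2d\exp\{-(1-\gamma)^2R^2/(8\sigma^2)\}$. By the Cauchy–Schwarz inequality, each function $h$ from Step 1 satisfies

$$|Q^Rh-Qh|\le CR^2\exp\Big\{\frac C{\sigma^2}-\frac{(1-\gamma)^2R^2}{16\sigma^2}\Big\}\le\varepsilon\quad\text{on }X_R\times A,$$

provided that $C_0$ is large enough. Thus $h$ is bounded on $X_R$ and $(g,h)$ solves the corresponding equation for $Q^R$ up to $\varepsilon$. Iterating that equation shows that truncation changes the optimal average cost, and the average cost of each stationary policy, by at most $\varepsilon$.

*Step 3: discretization.* Divide the cost by $1+R^2$ and let $\mu$ be uniform on $X_R$. The exponent $\|y-F(x,a)\|_2^2/(2\sigma^2)$ is $CR/\sigma^2$-Lipschitz on $X_R\times X_R\times A$, and so is the logarithm of the normalizing constant. The truncated model therefore satisfies Assumptions A and B with

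$$L=CR/\sigma^2,\qquad N\le C(R/\sigma)^{2d}.$$

Define $\eta,r,\mathfrak d$ by (5.3), with $\varepsilon/(1+R^2)$ in place of $\varepsilon$. Divide $X_R$ into

$$M=\lceil2R/r\rceil^d\le C\big(R^{2d+4}\sigma^{-2d-2}\varepsilon^{-1}\big)^d$$

equal cubes, and let $\nu$ be uniform on their centres. Since $R^2\le C\log(1/\varepsilon)$, the number $M$ obeys the stated bound. The kernel $Q_\nu$ is $\hat Q$, and $\nu=\mu\Lambda$ for the link that sends each point to the centre of its cube.

By Proposition 3.2 and Theorem 5.1, the errors for the truncated model are at most $\varepsilon/2$ for the value and $\varepsilon$ for the policy, in the original units. Step 2 then gives the stated bounds. For a random sample, apply Theorem 5.2 with $p=1/M$ and $n\ge8M\eta^{-2}\log(2M/\zeta)$. □

The exponentially large constant of Step 1 enters only through the choice of $C_0$. It does not affect the mesh of the grid.
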